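# The Convergence Threshold of the Preconditioned Triangular Flow, and Nonconvergence for a Schrödinger Operator

Claude

*Autonomous unpublished manuscript*

In this article, we ask whether the triangular flow, which computes $k$ eigenvectors of a Hermitian matrix, still converges when it is preconditioned as proposed by Alouges and Audouze. For $k\ge2$, we prove that the threshold on the condition number of the preconditioner, below which all trajectories converge for all matrices, is $1+\Theta(k^{-1/2})$. The exact preconditioner always gives convergence, but one that is accurate to $O(k^{-1/2})$ may create periodic orbits. For metrics that depend on the point, we compute the threshold exactly. Finally, we construct a smooth periodic potential for which the $H^1$ triangular flow with two real orbitals fails to converge from an open set of data, in every sufficiently fine plane-wave basis.

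Keywords: diagonalization; triangular flows; preconditioning; almost normal matrices; periodic orbits

## I. INTRODUCTION

Alouges and Audouze [1] improve the gradient flow for eigenvalue problems in two ways. A change of inner product acts as a preconditioner, and a triangular flow delivers the individual eigenvectors instead of their span. They also combine the two [1, (45)–(46)] and test the result numerically. A gradient flow keeps its Lyapunov function under any change of metric, but the triangular field is not a Euclidean gradient. Which preconditioners, then, preserve its convergence?

The unpreconditioned flow goes back to Oja and Karhunen [2]. Liu and Liu [3] proved its global convergence and described its stable manifolds for a simple spectrum. Brockett's weighted trace [4] is a Lyapunov function, and the flow is a form of the symmetric Toda flow, which is a gradient for suitably modified metrics [5, 6]. Convergence is also known for a related triangular method without preconditioning [7], and for preconditioned gradient eigensolvers [8]. Open sets of nonconvergence occur for Rayleigh quotient iteration on nonsymmetric matrices [9]. To our knowledge, no convergence threshold or counterexample has been published for the combined flow of [1].

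Let $\kappa_k$ be the supremum of the numbers $\kappa$ such that all trajectories with $k$ vectors converge, for every Hermitian matrix and every preconditioner of condition number at most $\kappa$. Our main result is that, over $\mathbb R$ or $\mathbb C$ and with an absolute constant $C$,
$$1+\sqrt{8/k}\ \le\ \kappa_k\ \le\ 1+C/\sqrt k\qquad(k\ge2).\tag{1}$$

The upper bound is the main difficulty. It rests on the fact that a nilpotent matrix can be close to a normal one [10, 11], in the quantitative form given by the Kachkovskiy–Safarov version of Lin's theorem [12]. We also borrow the Fourier method for Sylvester equations [13], and the idea of realizing a matrix as the low spectrum of weakly coupled wells [14].

Section II contains the convergence results and the exact threshold for variable metrics. Section III constructs periodic orbits for large $k$. Section IV gives an attracting cycle for $k=2$, which completes (1), and transfers the failure to a Schrödinger operator.

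## II. CONVERGENT FLOWS

### A. The Preconditioned Triangular Flow

For a square matrix, $\operatorname{Re}X=(X+X^*)/2$, $\operatorname{Im}X=(X-X^*)/2i$ and $\operatorname{sk}X=(X-X^*)/2$. We write $\{X,Y\}=XY+YX$, and $\|\cdot\|$ is the operator norm. The manifold $St(k,n)=\{V:V^*V=I_k\}$ carries the inner product $\langle\xi,\xi'\rangle=\operatorname{Re}\operatorname{tr}\xi^*\xi'$, with norm $|\cdot|$ and tangent projector $\Pi$.

Let $B$ be Hermitian and $M=V^*BV$. Let $\mathcal T(M)$ be the upper triangular matrix with real diagonal and real part $M$. The triangular field is
$$R(V)=BV-V\mathcal T(M)=R_\perp+V\Omega,\qquad R_\perp=(I-VV^*)BV,\quad \Omega_{ij}=\operatorname{sgn}(i-j)M_{ij}.$$
Its zeros are the frames of eigenvectors. Given $A>0$, the preconditioned flow is
$$\dot V\in T_VSt(k,n),\qquad \Pi A\dot V=-R(V).\tag{2}$$
In [1], $A$ is the Galerkin matrix of $I-\Delta$.

More generally, we consider $\mathcal G_V\dot V=-R(V)$, where $\mathcal G_V$ is a positive definite operator on the tangent space, smooth in $V$. For (2), $\operatorname{cond}\mathcal G_V\le\operatorname{cond}A$.

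We use the standard consequence of the Łojasiewicz inequality (see [15]): if an analytic function $F$ on $St(k,n)$ satisfies
$$\dot F\le-c|R|^2,\qquad|\nabla F|\le C|R|,\tag{3}$$
then every trajectory has finite length and converges to a zero of $R$.

### B. Well-Conditioned Metrics

**Theorem 2.1.** Let $k\ge2$ and
$$\kappa_k^*=\frac{k+\sqrt{2k-1}}{k-\sqrt{2k-1}}\ \ge\ 1+\sqrt{8/k}.$$
If $\operatorname{cond}\mathcal G_V<\kappa_k^*$ for all $V$, every trajectory converges to a frame of eigenvectors. For almost every datum, they belong to the $k$ smallest eigenvalues, in increasing order. For $n=k+1$, there are a matrix $B$ and a metric with $\operatorname{cond}\mathcal G_V\equiv\kappa_k^*$ that admit a nonconvergent trajectory.

**Proof.** Let $\Sigma=\operatorname{diag}(2k-1,2k-3,\dots,1)$ and $F=\frac12\operatorname{tr}\Sigma M$. Then
$$\nabla F=R_\perp\Sigma+V\big(|i-j|\,\Omega_{ij}\big)_{ij}.$$
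Thus $\nabla F$ is the image of $R$ under a self-adjoint operator with spectrum in $[1,2k-1]$.

By the Kantorovich inequality, a positive operator of condition number $\kappa$ turns a vector by at most $\arcsin\frac{\kappa-1}{\kappa+1}$. With $\kappa=\max_V\operatorname{cond}\mathcal G_V$, the angle between $-\dot V$ and $\nabla F$ is therefore at most
$$\arcsin\Big(1-\frac1k\Big)+\arcsin\frac{\kappa-1}{\kappa+1}.$$
This is less than $\pi/2$ when $\kappa<\kappa_k^*$, so (3) holds.

At an equilibrium, $M=\operatorname{diag}(\mu_j)$. For $V^*\xi=0$ and $X$ skew,
$$dR(\xi+VX)=B\xi-\xi M+V\big(\operatorname{sgn}(i-j)(\mu_i-\mu_j)X_{ij}\big)_{ij}.$$
This operator is self-adjoint. Unless the $\mu_j$ are the smallest eigenvalues in increasing order, it has a negative eigenvalue, and then $-\mathcal G^{-1}dR$ has a positive one. By the center-stable manifold theorem [16] and a countable covering, such equilibria attract a null set.

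For the last assertion, let $Pe_j=e_{j+1}$ with indices modulo $k+1$. Put
$$B=P+P^*,\qquad V(t)=e^{-t(P-P^*)}(e_1,\dots,e_k).$$
This is the Lax motion of the periodic Toda lattice at rest. At $t=0$, the columns of $-\dot V$ are $e_{j+1}-e_{j-1}$. Those of $R$ are the same, except for the first, which is $e_2+e_0$. The cosine of the angle between $-\dot V$ and $R$ is thus $1-1/k$, and some positive operator of condition number $\kappa_k^*$ maps $-\dot V$ to $R$.

Extend this operator by left invariance under $SO(k+1)$, or $SU(k+1)$, which acts simply transitively on $St(k,k+1)$. Since $P$ commutes with $B$, the curve $V(t)$ is a trajectory, and $|R|^2\equiv2k$ along it. ∎

### C. The Exact Preconditioner

**Proposition 2.1.** If $A=B>0$, every trajectory of (2) converges to a frame of eigenvectors.

**Proof.** Write $-\dot V=\xi+VX$ as above, and let $B_\perp$ be the compression of $B$ to $(\operatorname{Ran}V)^\perp$. Equation (2) becomes
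$$B_\perp\xi=R_\perp(I-X),\qquad \tfrac12\{M,X\}=\Omega-\operatorname{sk}(R_\perp^*\xi).$$
Moreover, $\dot M=[X,M]-2\operatorname{Re}(R_\perp^*\xi)$. Since $X$ is skew and bounded,
$$\frac d{dt}\operatorname{tr}M=-2\operatorname{tr}R_\perp^*B_\perp^{-1}R_\perp,\qquad \frac d{dt}M^2=2[\Omega,M]+O(|R_\perp|^2).$$
Now $\operatorname{tr}\Sigma[\Omega,M]=-2\sum|i-j||M_{ij}|^2$. Hence $F=L\operatorname{tr}M+\operatorname{tr}\Sigma M^2$ satisfies (3) for large $L$. ∎

## III. PERIODIC ORBITS FOR NEARLY SCALAR PRECONDITIONERS

**Theorem 3.1.** There are absolute constants $C$ and $k_0$ with the following property. For $n\ge k\ge k_0$, over $\mathbb R$ or $\mathbb C$, there are positive definite $A,B$ with
$$\|A-I\|+\|B-I\|\le Ck^{-1/2}$$
for which (2) has a nonconstant periodic solution.

We first build complex examples with $n=k\le Cm^2$ and $A=I+O(1/m)$, where $m$ is a large integer. The symbols $O$ and $\asymp$ are uniform in $m$, in the sizes of the matrices, and in the small parameter $\eta$ introduced in Section C.

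Section A reduces the problem to finding a structured matrix with real spectrum. Section B lists the pieces from which such a matrix can be assembled. Sections C to E assemble them into a matrix similar to a sum of real translates of a nilpotent matrix.

### A. Rotating Solutions

Let $\mathbb C^k=\bigoplus H_\sigma$ be an ordered orthogonal decomposition into *sectors*, and let $D=\bigoplus d_\sigma I$ with $d_\sigma$ real.

**Lemma 3.1.** Let $K$ be Hermitian and commute with $A$ and $B$. Suppose that
$$T=B+\tfrac i2\{A,K+D\}$$
is block upper triangular and that its diagonal blocks have real spectra. Then, in a suitable orthonormal basis, $V(t)=e^{itK}e^{itD}$ solves (2).

**Proof.** Choose a Schur basis in each sector, so that $T$ is upper triangular with real diagonal. For $n=k$, equation (2) reads
$$M+\operatorname{sk}(V^*A\dot V)=\mathcal T(M).\tag{4}$$
The left side equals $e^{-itD}Te^{itD}$. It is upper triangular, with real diagonal and real part $M$. ∎

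We call the eigenvalues of $K$ *frequencies*. The entries of $T$ between $H_\sigma$ and $H_{\sigma'}$ are those of
$$B+iA\big(K+\tfrac12(d_\sigma+d_{\sigma'})\big).\tag{5}$$
We write $T_{ZP}$ for the block of $T$ that maps a subspace $P$ to a subspace $Z$.

### B. Elementary Blocks

A *pure block* is a subspace $P\subset H_\sigma$ on which $K=\omega I$. Its *height* is $h=\omega+d_\sigma$.

A *mixed block* consists of two copies $Z\subset H_\sigma$ and $Z'\subset H_{\sigma'}$ of one space, with $\sigma\ne\sigma'$, and of two frequencies $\omega_1,\omega_2$. We choose a matrix $\frac18\le G\le\frac78$ and put $c=G^{1/2}$, $s=(I-G)^{1/2}$. In the coordinates $(cu-su',\,su+cu')$ of $(u,u')\in Z\oplus Z'$, we take
$$K=\omega_1I\oplus\omega_2I,\qquad A=A_1\oplus A_2,\qquad B=B_1\oplus B_2.$$
The heights are $h_j=\omega_j+d_\sigma$ and $h_j'=\omega_j+d_{\sigma'}$, and we put $\bar h_j=(h_j+h_j')/2$. Below, upper signs apply if $\sigma$ precedes $\sigma'$, and lower signs otherwise.

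**Lemma 3.2.** Let $X,Y$ be Hermitian. In each case below, one can choose $A=I+O(1/m)$, $B$ and $G$ on the block so that $T$ is block upper triangular there and $T_{PP}$, or $T_{ZZ}$, equals $X+iY$.

(a) The block is pure, and either $Y=hI$, or $|h|\asymp m$ and $Y=hI+O(1)$.

(b) The block is mixed, $h_1'=-h_2'=O(1)$, $|h_1|\asymp m$ and $Y=h_1I+O(1)$. In this case $T_{Z'Z'}=X$.

(c) The block is mixed, $|\bar h_j|\asymp m$, $|h_j|\le|\bar h_j|/10$, $|h_1-h_2|\asymp1$ and $\|[X,Y]\|\le1$. The spectrum of $Y$ lies in the middle half of the interval between $h_1$ and $h_2$. In this case $T_{Z'Z'}$ is a continuous function
$$W(X,Y)=X+i\beta(Y)+O(\|[X,Y]\|),\tag{6}$$
where $\beta$ is a real affine function of bounded slope, and $\beta(Y)=h_1'I+O(1)$.

**Proof.** Case (a) follows from $T_{PP}=B+ihA$.

For a mixed block, choose a matrix $L$ and define Hermitian $A_j,B_j$ by
$$B_1+i\bar h_1A_1=L_1:=c^{\pm1}Lc^{\mp1},\qquad B_2+i\bar h_2A_2=L_2:=s^{\pm1}Ls^{\mp1}.$$
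By (5), $T_{Z'Z}=-sL_1c+cL_2s$ vanishes for the upper signs, and $T_{ZZ'}=-cL_1s+sL_2c$ vanishes for the lower signs. Since $cL_1c+sL_2s=L$,
$$T_{ZZ}=\operatorname{Re}L+i(h_1cA_1c+h_2sA_2s),$$
$$T_{Z'Z'}=s(B_1+ih_1'A_1)s+c(B_2+ih_2'A_2)c.$$

In case (b), take the scalar $G=\bar h_2/(\bar h_1+\bar h_2)$ and $L=X+iY/\gamma$, where
$$\gamma=c^2h_1/\bar h_1+s^2h_2/\bar h_2=2+O(1/m).$$
Then $A_j=Y/(\gamma\bar h_j)=I+O(1/m)$, and the two formulas give $X+iY$ and $X$.

In case (c), take $L=X+i\bar hI$ with $\bar h=(\bar h_1+\bar h_2)/2$. Put $e_j=\bar hh_j/\bar h_j$. Then
$$\operatorname{Im}T_{ZZ}=e_1\tilde G+e_2(I-\tilde G),\qquad\tilde G=G\pm\frac i{2\bar h}[X,G].$$
We therefore need $\tilde G=(Y-e_2)/(e_1-e_2)$. This matrix lies between $\frac18$ and $\frac78$, because $|e_j-h_j|\le|h_1-h_2|/20$. It is obtained with
$$G=\int_0^\infty e^{-t}\,e^{\mp itX/2\bar h}\,\tilde G\,e^{\pm itX/2\bar h}\,dt,$$
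which obeys the same bounds.

Put $\epsilon=\|[X,Y]\|$. Both $[X,G]$ and $G-\tilde G$ are $O(\epsilon)$. By the holomorphic functional calculus, so are $[X,c]$ and $[X,s]$. Hence $L_j=X+i\bar hI+O(\epsilon)$, which gives $A_j=I+O(1/m)$. It also gives (6), with
$$\beta(Y)=e_1'(I-\tilde G)+e_2'\tilde G,\qquad e_j'=\bar hh_j'/\bar h_j=h_1'+O(1).\qquad∎$$

**Lemma 3.3.** Consider a mixed block of type (b) or (c), and a pure block $P\subset H_\sigma$ of frequency $\omega_1$ or $\omega_2$. For any $\Gamma=O(1)$, one can add entries between them to $A$, of size $O(1/m)$, and to $B$, so that
$$T_{ZP}=\Gamma,\qquad T_{PZ}=\rho\,\Gamma^*.$$
Commutation with $K$ and block triangularity are preserved. The number $\rho$ depends only on the heights and on the order of the sectors, and $|\rho|\asymp1$. It is negative for type (b) and positive for type (c). For type (c), the same holds for $P\subset H_{\sigma'}$ and $Z'$, with $\rho<0$.

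**Proof.** Say the frequency is $\omega_1$. From $P$ to the first summand, put the entry $\Gamma_0$ in $A$ and $\mp i\bar h_1\Gamma_0$ in $B$. Put their adjoints in the symmetric positions. By (5), the lower triangular entry between $P$ and $Z'$ vanishes, while
$$T_{ZP}=i(h_1\mp\bar h_1)c\,\Gamma_0,\qquad T_{PZ}=i(h_1\pm\bar h_1)\Gamma_0^*c.$$
This determines $\Gamma_0=O(1/m)$ and gives $\rho=(\bar h_1\pm h_1)/(\bar h_1\mp h_1)$, which has the sign of $\bar h_1^2-h_1^2$. For $Z'$, exchange the sectors and use $h_1'=2\bar h_1-h_1$. ∎

### C. An Almost Normal Nilpotent Matrix

We use the following result [12, Theorem 1.1 and Remark 1.3]: the distance in operator norm from a complex square matrix $X$ to the normal matrices is at most $C\|[X,X^*]\|^{1/2}$, with $C$ absolute.

**Lemma 3.4.** There are absolute constants $c_0,C_0>0$ and $0<\mu\le1/20$ with the following property. If $1/\eta$ and $m$ are large integers, there are a nilpotent matrix $T^\#$ and a diagonal matrix $N$, of size $2(m/\eta)^2$, such that $\|T^\#-N\|\le C_0\eta$, $\|N\|\le2m$, and:

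(i) each unit square contains at most $C_0\eta^{-2}$ eigenvalues of $N$;

(ii) eigenvalues with $|\operatorname{Im}\lambda|\le\mu m$ satisfy $|\operatorname{Re}\lambda|\le0.78m$;

(iii) each unit square in $\{|\operatorname{Re}z|\le0.8m,\ \big||\operatorname{Im}z|-m/4\big|\le\mu m\}$ contains at least $c_0\eta^{-2}$ eigenvalues.

**Proof.** Let $r=m/\eta$, and let $X$ be the nilpotent shift with weights $\min(j,2r^2-j)^{1/2}$, $1\le j<2r^2$. Then $\|X\|=r$ and $\|[X,X^*]\|=1$. Choose a normal $N_0$ with $\|X-N_0\|<\gamma$, an absolute constant. The singular values of $X-z$ depend only on $|z|$. They differ by at most $\gamma$ from the distances between $z$ and the eigenvalues of $N_0$.

Suppose that the unit disk centered at $z$ contains $p$ eigenvalues of $N_0$. Then every disk of radius $1+2\gamma$ centered on the circle of radius $|z|$ contains at least $p$. At least $c(1+|z|)$ of these disks are disjoint. Counting the singular values of $X$ shows that the annulus they lie in contains $O(1+|z|)$ eigenvalues. Hence $p=O(1)$.

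Next, consider the set where the least singular value of $X-z$ is less than $\gamma$. It is connected, because each component contains an eigenvalue of $X$ by the maximum principle. It is rotation invariant, and it contains $0$ and the spectrum of $N_0$. It thus contains the disk of radius $r-\gamma$. Consequently, every $z$ with $|z|\le r$ is within $3\gamma$ of an eigenvalue of $N_0$.

Let $f(z)=z-z^3/4$, which is bi-Lipschitz on $|z|\le1.1$. In an eigenbasis of $N_0$, put $T^\#=mf(X/r)$ and $N=mf(N_0/r)$. We have
$$f(e^{i\theta})=\cos\theta\,(\tfrac34+\sin^2\theta)+i\sin\theta\,(\tfrac14+\sin^2\theta).$$
The image of the unit disk therefore has half-width $3/4$ at height $0$, and half-width $\sqrt3/2$ at heights $\pm1/4$. All assertions follow by scaling. ∎

### D. Arrangement of the Blocks

Let $q$ be an absolute integer, fixed below, and let $m$ be a multiple of $16q$. Let $b$ be a multiple of $4q$ closest to $\mu m/(10q)$. We use two groups of $q$ *main sectors*:
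$$\sigma=(\epsilon,j)\in\{0,1\}\times\{1,\dots,q\},\qquad d_\sigma=\epsilon m/4+3jb.$$

For each main sector, cut the plane along the lines $\operatorname{Im}z=y$, where $y\in4\mathbb Z$ if $|y|\le b$, and $y\in4q\mathbb Z$ if $|y|\ge b$. The resulting strips are *layers*. A layer is *inner* if it lies in $|\operatorname{Im}z|\le b$, and *outer* otherwise. For cuts with $|y|\le b$, put $h(y)=y+23(-1)^{y/4}$.

Shift the layers of each sector vertically by $-d_\sigma$. The inner layers of one group then have disjoint interiors, so each strip $4qj\le\operatorname{Im}z\le4q(j+1)$ contains at most $q$ of them. If it contains one, it is a shifted outer layer of each of the $q$ sectors of the other group. We can thus give each inner layer its own *host*: an outer layer of the other group that contains it after shifting. Before shifting, the hosts lie within $\mu m/2$ of the heights $\pm m/4$.

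A main sector is the sum of the following blocks, whose dimensions are specified afterwards. Empty blocks are ignored.

- An inner layer between $y$ and $y+4$ has the part $Z$ of a block of type (c), with heights $h(y)$ and $h(y+4)$. Its partner $Z'$, called a *guest*, belongs to the sector of the host.
- A cut with $|y|<b$ has a pure block of height $h(y)$.
- An outer layer has a pure block. Next to the cut $\pm b$, its height is $h(\pm b)$. For a host, its frequency is the frequency $\omega_1$ of its guest. Otherwise its height is the middle of the layer.
- A cut with $|y|>b$ has the part $Z$ of a block of type (b), with the frequencies of the two adjacent layers. Its partner $Z'$ is an *auxiliary sector* by itself, with $d_{\sigma'}=-(\omega_1+\omega_2)/2$.

For large $m$, these heights satisfy the hypotheses of Lemma 3.2. The sectors are ordered arbitrarily.

**Small matrices.** Put $x_p=2^p$ and $\Lambda=\operatorname{diag}(x_1,\dots,x_5)$. An *arrow* is a matrix $J$ with these eigenvalues, indexed by $0,\dots,4$, with two properties: its block on the *leaves* $1,\dots,4$ is diagonal with distinct entries $\nu_j$, and $J_{0j}J_{j0}\ne0$ for each leaf.

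The right eigenvectors of an arrow are $(1,(J_{j0}/(x_p-\nu_j))_j)$, and the left ones are similar. None of their coordinates vanishes. By Cauchy's determinant, any three right eigenvectors, or any three left ones, are independent on any three leaves. We need three families.

*The matrices $J^+(t)$, for real $t\ne0$.* Take the upper triangular matrix with diagonal $\Lambda$ and all entries above it equal to $-2it$. Its imaginary part has eigenvalues $-4t,t,t,t,t$. Use a unit eigenvector for $-4t$ as coordinate $0$, and diagonalize the compression of the real part to its orthogonal complement. We obtain
$$J_{0j}=\overline{J_{j0}},\qquad\operatorname{Im}J_{00}=-4t,\qquad\operatorname{Im}\nu_j=t.$$
This is an arrow, since otherwise some $\nu_j$ would be a nonreal eigenvalue.

*The matrix $J^-$.* Start from $\mathcal T(vv^*)$, where $v_p=\sqrt{x_p}$. Use $v/|v|$ as coordinate $0$, and diagonalize the compression of the imaginary part to $v^\perp$. Then $J_{0j}=-\overline{J_{j0}}$. The $\nu_j$ are purely imaginary, so they are not eigenvalues, and we again have an arrow.

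*The matrices $J^a(\zeta)$, for $\zeta$ in a fixed disk.* Take $\nu=(a+a',a-a',a+2a',a-2a')$, where
$$4a=\sum x_p-\zeta,\qquad10a'^2=\sum x_p^2-\zeta^2-4a^2+2\gamma^2.$$
If the constant $\gamma$ is large, the $\nu_j$ are distinct and differ from the $x_p$. Define an arrow by $J_{00}=\zeta$, $J_{j0}=1$ and
$$\frac{\prod(z-x_p)}{\prod(z-\nu_j)}=z-\zeta-\sum_j\frac{J_{0j}}{z-\nu_j}.$$
Computing $\operatorname{tr}J^2$ gives $\sum_{j\ge1}J_{0j}=-\gamma^2$. On the leaves, change to the basis formed by $(1,1,1,1)/\gamma$ and an orthonormal basis of the kernel of the row $(J_{0j})$. The resulting matrix $J^a(\zeta)$ satisfies $J_{00}=\zeta$ and $J_{0j}=-\overline{J_{j0}}$. Any three of its right, or left, eigenvectors remain independent on the four leaves together.

**Cells.** Each main sector is $H_\sigma=\bigoplus_\lambda\mathbb C^5$, with one *cell* for each diagonal entry $\lambda$ of $N$. On it we define
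$$T^0=\bigoplus_\lambda(\lambda I+J_\lambda).$$
The table gives $J_\lambda$ and distributes the coordinates among the blocks. "Near $y$" means $|\operatorname{Im}\lambda-y|\le1$.

| Cell | $J_\lambda$ | Coordinate $0$ | Leaves |
|---|---|---|---|
| near a cut $y$, $-b<y<b$ | $J^+\big((\operatorname{Im}\lambda-h(y))/4\big)$ | the cut | one in the layer below, three above |
| near a cut outside $[-b,b]$ | $J^-$ | the cut | one in the layer below, three above |
| near $\pm b$ | $J^+(1)$ | the inner layer | the outer layer |
| absorbing (chosen below) | $J^a(w-\lambda)$ | the guest | the host |
| plain (all others) | $\Lambda$ | the layer of $\lambda$ | the layer of $\lambda$ |

On the inner layer between $y$ and $y+4$, the block $X^0+iY^0$ of $T^0$ is diagonal, and $\|Y^0-(y+2)I\|\le9$. The interval between $h(y)$ and $h(y+4)$ has center $y+2$ and half-length at least $21$. Lemma 3.2(c) therefore applies with a margin, and $W^0=W(X^0,Y^0)$ is diagonal.

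By Lemma 3.4, the diagonal entries $w$ of $W^0$ satisfy $|\operatorname{Re}w|\le0.79m$. At most $C_1\eta^{-2}$ of them have real part in a given unit interval, with $C_1$ independent of $q$. The host contains at least $(4q-6)c_0\eta^{-2}$ values $\lambda$ with real part in that interval and at distance at least $3$ from the cuts.

Fix $q$ with $(4q-6)c_0\ge C_1$, and assign to each $w$ its own such $\lambda$. These are the absorbing cells. We have $w-\lambda=O(1)$, and the block of $T^0$ on the guest is exactly $W^0$.

Write $J_\lambda=Q_\lambda\Lambda Q_\lambda^{-1}$, where $Q_\lambda$ has unit columns. For each kind of cell, $Q_\lambda$ ranges over a fixed compact subset of $GL_5$ on which the stated properties of the eigenvectors hold.

### E. Correction of the Spectrum

The matrix $T^0$ has the required structure, but its spectrum is not real. The next lemma shows that, to first order and up to similarity, any perturbation can be moved into the layers. We also write $N$ for $N\otimes I_5$.

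**Lemma 3.5.** Every matrix $E$ on a main sector can be written $E=F+[T^0,S]$, with $F$ and $S$ linear in $E$, where $F$ is supported on the diagonal blocks of the layers and
$$\|F\|+\|[\operatorname{Re}N,F]\|+\|S\|=O(\|E\|).$$
The $5\times5$ entry $F_{\lambda\lambda'}$ depends only on $E_{\lambda\lambda'}$.

**Proof.** Put $\hat E=Q_\lambda^{-1}E_{\lambda\lambda'}Q_{\lambda'}$, and similarly for $F$ and $S$. We must solve
$$\hat E_{pp'}=\hat F_{pp'}+z_{pp'}\hat S_{pp'},\qquad z_{pp'}=\lambda+x_p-\lambda'-x_{p'}.\tag{7}$$

Suppose that $|\operatorname{Im}(\lambda-\lambda')|<1$. Let $u_p$ be the left eigenvectors of $J_\lambda$, and $v_p$ the right eigenvectors of $J_{\lambda'}$. We claim that the five tensors $u_p\otimes v_p$ are independent after restriction to the coordinates of some layer.

If one cell is plain, use its layer. The eigenvectors of that cell are independent there, and those of the other cell are nonzero. Otherwise, both cells are near the same cut, or both are absorbing in the same host. Use the layer that holds at least three of their leaves. For any index $p$, a product of two linear forms can kill two of the other $u$'s and the remaining two $v$'s without killing $u_p\otimes v_p$. This proves the claim.

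The nonzero differences $x_{p'}-x_p$ are distinct even integers. Hence, for each difference $\tau$, including $0$, there is a $5\times5$ matrix $F^\tau$ supported in the chosen layer such that $\hat F^\tau_{pp'}=\hat E_{pp'}$ whenever $x_{p'}-x_p=\tau$. Take the one of least Frobenius norm.

Let $\chi$ be smooth, supported in $|z|<1$, and equal to $1$ on $|z|\le1/2$. Put $\phi(z)=(1-\chi(2z))/z$. Then (7) is solved by
$$F_{\lambda\lambda'}=\sum_\tau\chi(\lambda-\lambda'-\tau)F^\tau,\qquad\hat S_{pp'}=\phi(z_{pp'})(\hat E-\hat F)_{pp'}.$$

It remains to bound these maps. Suppose that $\Phi$ is the Fourier transform of a finite measure, and that $\theta_\lambda$ are any points of a Euclidean space. Entrywise multiplication by $\Phi(\theta_\lambda,\theta_{\lambda'})$ is an integral of left and right multiplications by diagonal unitaries. Its norm is at most the total variation of the measure, in every dimension (cf. [13]).

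This applies to translates of $\chi$ and of $\chi\operatorname{Re}z$, evaluated at $\lambda-\lambda'$. It also applies to $\phi$: since $\bar\partial\phi\in C_c^\infty$, the transform of $\phi$ decays rapidly and has an integrable singularity $O(1/|\xi|)$.

Finally, group the cells into classes: those near one cut, the absorbing cells of one layer, and the plain cells of one layer. Each class interacts through $F$ with at most four classes. For a pair of classes, the coefficients of $E_{\lambda\lambda'}\mapsto F^\tau$ are smooth functions of $(Q_\lambda,Q_{\lambda'})$ near a compact set. They extend to $C_c^\infty$ functions, and only finitely many such functions occur. The same bound thus applies to them. ∎

**Proof (Theorem 3.1).** We treat all main sectors together. With $Q=\bigoplus Q_\lambda$, put
$$E^\#=Q\big((T^\#-N)\otimes I_5\big)Q^{-1}=O(\eta).$$
In each main sector, $T^0+E^\#$ is similar to $T^\#\otimes I+I\otimes\Lambda$, so its spectrum is real.

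Let $E_{\rm in}$ denote the compression of $E$ to the cells with $|\operatorname{Im}\lambda|\le b+1$. Consider the compact convex set of sector-diagonal matrices $E$ such that
$$\|E\|\le\eta^{1/2},\qquad\|E_{\rm in}\|\le\eta^{3/4}.$$
Let $F$ and $S$ be given by Lemma 3.5. On an inner layer, $F$ depends only on $E_{\rm in}$. The block $X+iY$ of $T^0+F$ there satisfies
$$\|X-X^0\|+\|Y-Y^0\|+\|[X,Y]\|=O(\eta^{3/4}),$$
because $X^0-\operatorname{Re}N$ is bounded and $Y^0$ is bounded up to a scalar.

Let $E'$ equal $W(X,Y)-W^0$ on each guest, and zero elsewhere. By (6), $E'=O(\eta^{3/4})$. Also $E'_{\rm in}=0$. The continuous map
$$\Psi(E)=E^\#-E'+SE^\#-(F+E')S=-E'+O(\eta)$$
therefore preserves our convex set, once $\eta$ is fixed as a small absolute constant. By Brouwer's theorem it has a fixed point, at which
$$(T^0+F+E')(I+S)=(I+S)(T^0+E^\#).$$
Since $\|S\|<1$, the matrix $T^1=T^0+F+E'$ has real spectrum in each main sector.

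We now realize $T^1$. Its diagonal blocks on the layers and cuts satisfy Lemma 3.2. Each guest carries exactly the matrix $W(X,Y)$ that this lemma imposes. Each auxiliary sector receives a Hermitian matrix.

The off-diagonal blocks of $T^1$ are those of $T^0$. Each joins a pure block $P$ to a part $Z$ of a mixed block that shares its frequency. They satisfy $T^1_{PZ}=(T^1_{ZP})^*$ when $Z$ is an inner layer, and $T^1_{PZ}=-(T^1_{ZP})^*$ when $Z$ is an outer cut or a guest. These are the signs of Lemma 3.3.

In each main sector these links form a forest of degree at most three. A similarity that is a positive scalar on each block can thus produce the required ratios $\rho$. It multiplies each link by $|\rho|^{\pm1/2}\asymp1$ and leaves the diagonal blocks unchanged.

Lemmas 3.2 and 3.3 now provide $A=I+O(1/m)$, $B$ and $K$ that satisfy Lemma 3.1, in dimension at most $40q(m/\eta)^2$. The eigenvalues of $K$ and $2D$ are integers, and $K+D\ne0$ on the outer layers. The solution is therefore periodic and nonconstant.

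Replacing $B$ by $I+\varepsilon B$, with $\varepsilon>0$, only rescales time. Replacing each complex entry by its real $2\times2$ matrix preserves (4), and gives a real example. Taking direct sums of $A$ and $B$ with identity matrices, and of $V$ with a constant frame, gives any larger $k$ and any $n\ge k$. Choosing $m\asymp\sqrt k$ ends the proof. ∎

## IV. NONCONVERGENCE ON OPEN SETS

We do not claim that the orbits of Section III are attracting. We now show that failure can occur on an open set. In this section, vectors are real and $k=2$. With $\mathcal E=\frac12\operatorname{tr}M$, equation (2) says that $-\dot V$ is dual, in the metric $A$, to the one-form
$$\alpha=\langle R,dV\rangle=d\mathcal E+2M_{12}\,(V_2,dV_1).\tag{8}$$

### A. A Three-Dimensional Example

**Theorem 4.1.** There are a positive diagonal matrix $A_0$ and a symmetric matrix $B_0$ with negative off-diagonal entries, both of size $3$, for which (2) has an asymptotically stable nonconstant periodic orbit on the real manifold $St(2,3)$.

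By taking direct sums as above, this also gives the upper bound in (1) for $2\le k<k_0$.

**Proof.** For $0<\delta\ll\varepsilon\ll1$, take
$$A=\begin{pmatrix}\delta&\delta\varepsilon&0\\\delta\varepsilon&\delta&0\\0&0&1\end{pmatrix},\qquad B=\begin{pmatrix}-\varepsilon^3&0&-1\\0&\varepsilon^3&0\\-1&0&1\end{pmatrix}.$$
They have the stated form in the basis $(e_1\pm e_2)/\sqrt2,\ e_3$. For $0<c<1$ and $s=\sqrt{1-c^2}$, put
$$e=(c\cos\varphi,c\sin\varphi,s),\qquad f=(-\sin\varphi,\cos\varphi,0),$$
$$V_1=e\cos\psi+f\sin\psi,\qquad V_2=-e\sin\psi+f\cos\psi.$$
Then $(V_2,dV_1)=d\psi+c\,d\varphi$, so the coefficient of $d\varphi$ in $\alpha$ is $\tau=\partial_\varphi\mathcal E+2cM_{12}$. The metric is $(c/s)^2dc^2+s^2d\psi^2+\delta g$, where
$$g_{\varphi\varphi}=1+c^2+\varepsilon s^2\sin2\varphi,\qquad g_{\varphi c}=\varepsilon c\cos2\varphi,\qquad g_{\varphi\psi}=2c.$$

Fix $\varepsilon$ and let $\delta\to0$. On compact sets where $\tau<0$, the angle $\varphi$ increases, and
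$$\frac{c^2}{s^2}\frac{dc}{d\varphi}=\delta\Big(\frac{g_{\varphi\varphi}\,\partial_c\mathcal E}\tau-g_{\varphi c}\Big)+O(\delta^2),\qquad s^2\frac{d\psi}{d\varphi}=\delta\Big(\frac{2g_{\varphi\varphi}M_{12}}\tau-2c\Big)+O(\delta^2).\tag{9}$$
By the averaging theorem [17, Theorem 4.1.1], it suffices to find a hyperbolic sink of the system averaged over $\varphi$.

Put $c=\varepsilon^2\rho$, $y=-2\cos2\psi$ and $u=\sin2\psi+(y-1)\sin\varphi$. We take $\pi/3<\psi<\pi/2$, so that $y$ increases from $1$ to $2$. We have $\mathcal E=\frac12s^2(1+\varepsilon^3\cos2\varphi)-sc\cos\varphi$, and
$$-\partial_c\mathcal E=\cos\varphi+O(\varepsilon^2),\qquad-2M_{12}=u+\sin\varphi+O(\varepsilon^2),\qquad-\frac\tau c=u+\frac\varepsilon\rho\sin2\varphi+O(\varepsilon^2).$$

Work where $\sin2\psi>y-1$, so that $u>0$. Denote the mean over $\varphi$ by a bar. Multiply the means of the two brackets in (9) by $c/\varepsilon$ and $c$ respectively. As $\varepsilon\to0$, they converge, locally in $C^1$ as functions of $(\rho,\psi)$, to
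$$f_1=\chi_1-\frac{\chi_2}\rho,\qquad\text{where }\ \chi_j=\overline{2\cos^2\varphi\,\sin\varphi\;u^{-j}}<0,$$
and
$$f_2=1+\overline{u^{-1}\sin\varphi}=\frac1{y-1}\Big[y-\Big(1-\frac{(y-1)^2}{1-y^2/4}\Big)^{-1/2}\Big].$$

The function $f_2$ is a smooth positive multiple of
$$1-\frac{4y^2}{4-y^2}\cdot\frac{y-1}{y+1}.$$
This expression has a negative derivative and exactly one zero in $(1,2)$. At that zero, $(y-1)^2/\sin^22\psi=1-y^{-2}<1$, as required.

With $\rho=\chi_2/\chi_1$, we obtain a zero of $(f_1,f_2)$ whose Jacobian is triangular with negative diagonal. For small $\varepsilon$, the zero persists, and its Jacobian has negative diagonal and positive determinant. Multiplying the rows by positive factors preserves both properties. The averaged system thus has a hyperbolic sink. ∎

### B. The $H^1$ Flow for a Schrödinger Operator

**Theorem 4.2.** There are a smooth real potential $\mathcal V$ on the unit torus $\mathbb T^3$ and a number $\theta_0>0$ with the following property. Let $A$ and $B$ be the Galerkin matrices of $I-\Delta$ and $-\Delta+\mathcal V$ on the real trigonometric polynomials of any sufficiently large degree. For $k=2$, there is a nonempty open set of real data whose trajectories under (2) have no equilibrium among their limit points.

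The same holds for the Hartree-Fock flow in which the periodic direct and exchange operators, multiplied by $\theta\in[0,\theta_0]$, are added to $B$.

To prove it, we first place the preceding example at the bottom of the spectrum.

**Lemma 4.1.** After multiplying $A_0$ by a positive constant, the following holds. For small $\eta>0$ there is a smooth potential such that, for all large degrees, the lowest three-dimensional spectral subspace $S$ of $B$ has an orthonormal basis in which the compressions of $A$ and $B$ are
$$A_S=A_0+O(\eta),\qquad B_S=\eta B_0+O(\eta^2).$$
Moreover, $B\ge cA$ on $S^\perp$. The constants are independent of $\eta$ and of the degree.

**Proof.** Scale $A_0$ so that $A_0=\operatorname{diag}(1+\pi^2/L_j^2)$ with $\sum L_j=1$. Divide the circle into arcs $I_j$ of lengths $L_j$. Identify $\mathbb R^3$ with the span of their positive normalized Dirichlet ground states $u_j$.

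For $u$ in this span, let $[u']_p$ be the jump of $u'$ at an endpoint $p$. Since $B_0$ has negative off-diagonal entries, there are $\gamma_p>0$ and $t_j\in\mathbb R$ such that
$$(B_0u,u)=\sum_jt_j\int_{I_j}u^2-\sum_p\gamma_p[u']_p^2.$$
On $H^1(\mathbb T)$, define the quadratic forms
$$b_0(\phi)=\int\phi'^2-\sum_j\frac{\pi^2}{L_j^2}\int_{I_j}\phi^2,\qquad b(\phi)=b_0(\phi)+\eta\sum_jt_j\int_{I_j}\phi^2+\sum_p\frac{\phi(p)^2}{\eta\gamma_p}.$$

Let $u^\eta=u+\eta u^1$, where $u^1$ is continuous, affine on each arc, and $u^1(p)=\gamma_p[u']_p$. Since $b_0(u,\phi)=-\sum[u']_p\phi(p)$, we have
$$b(u^\eta,\phi)=\eta b_0(u^1,\phi)+\eta\sum_jt_j\int_{I_j}u^\eta\phi.$$
For bounded $u$, this is $O(\eta)\|\phi\|_{H^1}$, and $b(u^\eta)=\eta(B_0u,u)+O(\eta^2)$.

For small $\eta$, we also have $b(\phi)\ge c\|\phi\|_{H^1}^2$ when $\phi$ is orthogonal to all the $u^\eta$. Otherwise, take $\eta_n\to0$ and such $\phi_n$, normalized in $H^1$, with $\limsup b(\phi_n)\le0$. A weak limit $\phi$ vanishes at the endpoints, is orthogonal to the $u_j$, and satisfies $b_0(\phi)\le0$. It is therefore zero. Then $b_0(\phi_n)\to1$ along a subsequence, a contradiction.

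By the min-max principle, three eigenvalues of $b$ are $O(\eta)$ and the others are at least $c$. Write a normalized low eigenfunction as $u^\eta+\phi$, with $\phi$ orthogonal as above. Testing its equation with $\phi$ gives $\|\phi\|_{H^1}=O(\eta)$. The formulas for $A_S$ and $B_S$ follow. On $S^\perp$, the bounds $B\ge c$ and $B\ge A-C$ give $B\ge c'A$.

For fixed $\eta$, mollify the potential. The forms converge in norm on $H^1(\mathbb T)$, and the potential stays above $-C$, so these properties persist. On $\mathbb T^3$, let the potential depend only on the first coordinate. The additional eigenvalues are then at least $4\pi^2-O(\eta)$. The properties persist again under a sufficiently fine Galerkin approximation. ∎

**Proof (Theorem 4.2).** Write $V=U+\Xi$, with columns in $S$ and $S^\perp$ respectively. Let $\|\cdot\|_A$ be the $H^1$ norm, and put
$$\mathcal E_\perp=\tfrac12\langle B\Xi,\Xi\rangle\ge c\|\Xi\|_A^2.$$
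We work where $\mathcal E_\perp$ is below a small constant, and take $\theta_0=\eta^2$. The direct and exchange terms are bounded in $L^2$ on bounded sets of $H^1$, so they add $O(\eta^2)$ to $\alpha$.

Let $g$ be the gradient of $\mathcal E_\perp$ on the Stiefel manifold for the metric $A$. By (8), $\dot V=-g+O(\eta+\mathcal E_\perp)$ in $H^1$. Testing $d\mathcal E_\perp$ on the tangent vector $\Xi-V\Xi^*\Xi$ gives $\|g\|_A^2\ge c\,\mathcal E_\perp$. Moreover,
$$\dot{\mathcal E}_\perp\le-\tfrac12\|g\|_A^2+C(\eta+\mathcal E_\perp)^2.$$
For a large constant $L$ and small $\eta$, the set $\{\mathcal E_\perp<L\eta^2\}$ is therefore forward invariant. In it, integration and the Cauchy-Schwarz inequality give
$$\int_0^t\|\dot V\|_A\le C\eta(1+t).\tag{10}$$

Put $\bar U=U(U^*U)^{-1/2}\in St(2,3)$ and $\zeta=V-\bar U$. Then $U-\bar U=O(\eta^2)$ and $\|\zeta\|_A=O(\eta)$. Let $\alpha_0$ and $X_0$ be the one-form and the vector field of the pair $(A_0,B_0)$. Test (2) on the tangent vectors $YU$, where $Y$ is skew on $S$ and bounded. Since $d\mathcal E_\perp(YU)=0$, we obtain
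$$\langle A_0\dot{\bar U},Y\bar U\rangle=-\eta\,\alpha_0(Y\bar U)-\langle A\dot\zeta,Y\bar U\rangle+O(\eta^2+\eta\|\dot V\|_A).$$
The vectors $Y\bar U$ span the tangent space of $St(2,3)$. Hence
$$\dot{\bar U}=\eta X_0(\bar U)+\mathcal L(\bar U)\dot\zeta+O(\eta^2+\eta\|\dot V\|_A),$$
where the linear map $\mathcal L(\bar U)$ and its derivative in $\bar U$ are uniformly bounded on $H^1$.

Fix $t_0$ and integrate up to a time $t\le t_0/\eta$. By (10) and an integration by parts in the term containing $\dot\zeta$, the last two terms contribute $O(\eta)$. If $\Phi$ is the flow of $X_0$, Gronwall's lemma gives
$$\bar U(t)=\Phi_{\eta t}(\bar U(0))+O(\eta),\qquad0\le t\le t_0/\eta.\tag{11}$$

Let $\mathcal N$ be a small open neighborhood of the cycle of Theorem 4.1. Choose $t_0$ so that $\Phi_{t_0}(\overline{\mathcal N})\subset\mathcal N$, and then fix $\eta$ small. By (11), the nonempty open set
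$$\{\mathcal E_\perp<L\eta^2,\ \bar U\in\mathcal N\}$$
is mapped into itself at time $t_0/\eta$. Thus (11) applies on all successive intervals, and $\bar U$ keeps moving along the cycle. A trajectory with an equilibrium as a limit point would be almost stationary on arbitrarily long intervals, which is impossible. ∎

## V. CONCLUSION

Preconditioning and triangularization each preserve convergence for the linear eigenvalue problem, but their combination need not. The condition number that guarantees convergence of all trajectories is $1+\Theta(k^{-1/2})$, and it is exactly $\kappa_k^*$ for variable metrics. With the $H^1$ metric, failure can occur on an open set of real data with two orbitals, and refining the basis does not remove it.

Three questions remain open: the best constant in (1), the threshold for convergence from almost every datum with a fixed preconditioner, and whether the failure of Theorem 4.2 occurs for Coulomb potentials with the full Hartree-Fock interaction.
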